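# Positional Encodings and Finite-Precision Attention: A Tale of Three Depths

Claude

*Autonomous unpublished manuscript*

> *"It is a far, far deeper thing that leftmost attention must do, though only by the inverse of Ackermann's function."*

## Abstract

Without positional encodings, finite-precision future-masked transformers are strictly weaker with leftmost-hard or soft attention than with rightmost-hard attention. Deployed models do use positional encodings, whose effect has been analyzed one scheme at a time. We treat all schemes at once by letting attention depend *arbitrarily* on the pair of positions. We show that leftmost-hard and soft attention then recognize exactly the regular languages definable in temporal logic with the past operator, the yesterday operator, and modular predicates. In particular, no encoding solves the flip-flop task. On languages with a neutral letter, regular or not, positional encodings add no power at all. Finally, we determine the optimal depth of every regular language at constant width: on contexts of length $n$, it is $O(1)$, $\Theta(\alpha(n))$, or $\Theta(\log n/\log\log n)$, where $\alpha$ is the inverse Ackermann function. The middle class is exactly where the direction of tiebreaking changes the order of the depth.

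## 1 Introduction

Finite-precision transformers without positional encodings are now well understood. Under future masking, rightmost unique hard attention captures linear temporal logic, **LTL** (Yang et al., 2024). Leftmost attention captures only the fragment $\mathbf{LTL}[\mathbf P]$ built on the past operator (Jerad et al., 2025), and so does soft attention (Li and Cotterell, 2025). Jerad et al. use this gap to explain why transformers fail to retrieve the most recent write in the flip-flop task (Liu et al., 2023b). They also suggest that recency-biased encodings such as ALiBi help by approximating rightmost tiebreaking.

This raises the question of how much of the gap a positional encoding can close. Later work shows that particular schemes add power, among them local attention (Li and Cotterell, 2026) and rotary encodings (Jerad et al., 2026). Such results do not bound what the next scheme might achieve.

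We give that bound. We allow every layer and head an arbitrary, even uncomputable, dependence on the query and key positions. We characterize the regular languages that these models recognize (Theorem 3), and also their neutral-letter languages (Theorem 4). We then find the depth that each regular language requires, up to a constant factor (Theorem 5). All lower bounds are unconditional.

## 2 Transformer Idealization

**Finite precision and strict future masking.** Representations lie in a finite set $\Gamma$. The input $w_1\cdots w_T$ is followed by $w_{T+1}=\mathrm{EOS}$. A transformer with $L$ layers and $H$ heads computes $x_i^{(0)}=\mathrm{emb}_i(w_i)$ and

$$x_i^{(\ell)}=f_i^{\ell}\big(x_i^{(\ell-1)},\mathrm{att}(s_i^{\ell,1}),\dots,\mathrm{att}(s_i^{\ell,H})\big),\qquad s_i^{\ell,h}=\prod_{j<i}\sigma_{ij}^{\ell,h}\big(x_i^{(\ell-1)},x_j^{(\ell-1)}\big).$$

The product is left-to-right concatenation. Each $\sigma_{ij}^{\ell,h}$ returns an element of a finite set $E$ of score–value pairs, or the empty string for a masked position. The transformer accepts if $x_{T+1}^{(L)}$ lies in a set $\Gamma_{\rm acc}$. We call $(\Gamma,\Gamma_{\rm acc},E,H,\mathrm{att})$ its **width**.

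**Arbitrary positional encodings.** The maps $\mathrm{emb}_i$, $f_i^\ell$, and $\sigma_{ij}^{\ell,h}$ are arbitrary and may vary with all their indices. This covers absolute encodings, rotary encodings, ALiBi, learned relative biases, and every sparse attention pattern. As in an autoregressive model, the maps do not depend on $T$.

**Saturating attention.** For $s\in E^*$, let $\omega_K(s)$ retain only the first $K$ occurrences of each symbol. We call $\mathrm{att}$ **saturating** if, for some $K$, we have $\mathrm{att}(s)=\mathrm{att}(\omega_K(s))$ for all $s$. Leftmost hard attention is saturating with $K=1$; this is the attention invariance of Jerad et al. (2025). Soft and average hard attention are saturating when positive and negative terms are accumulated separately, under the rounding conventions of Appendix B.2. Rightmost hard attention is not saturating.

Our impossibility results hold for every saturating rule. Our constructions work with each of the four rules just named.

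| Regular languages | Examples | Leftmost, average, soft | Rightmost |
|---|---|---|---|
| in $\mathbf{LTL}[\mathbf P,\mathbf Y,\mathrm{MOD}]$ | $(ab)^*$, $\Sigma^*ab\Sigma^*$ | $O(1)$ | $O(1)$ |
| the rest of $\mathbf{LTL}[\mathbf S,\mathrm{MOD}]$ | flip-flop, depth-3 Dyck | $\Theta(\alpha(n))$ | $O(1)$ |
| all others | Parity, $S_5$ | $\Theta(\frac{\log n}{\log\log n})$ | $\Theta(\frac{\log n}{\log\log n})$ |

*Table 1: Optimal depth at constant width on contexts of length $n$, over all positional encodings.*

## 3 Great Expectations, Hard Times

This section explains the main ideas and their consequences.

### 3.1 Separation

The flip-flop language $\{a,b,c\}^*bc^*$ asks whether the last symbol other than $c$ is a $b$. One rightmost head decides it.

Now run a saturating head from left to right, keeping its partial result for the final position. That result changes only a bounded number of times, whatever the encoding. An adversary can therefore try both $a$ and $b$ at each step and keep a symbol that causes a change. It soon reaches a step where neither does. Filling the remaining positions with $c$ then defeats a one-layer model.

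A deeper model can relay the symbol through intermediate positions. The adversary must then defeat the lower layers afresh in every attempt, and this nesting produces the Ackermann function.

**Theorem 1 (Informal).** *No positional encoding lets leftmost or soft attention simulate rightmost attention at constant width and depth.*

### 3.2 Characterizations

Among regular languages, this obstruction is the only one. Non-regular languages need a different argument, because two prefixes may be distinguishable only by a very long suffix, whose positions supply fresh memory. We handle them by passing to a shift-invariant random limit of transformers in which as much memory as possible is already used up.

**Theorem 2 (Informal).** *On regular languages, positional encodings add only bounded look-back and periodicity. On languages with a neutral letter, they add nothing.*

### 3.3 Implications

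A previous-token head and periodic encodings already reach every regular language that any encoding can reach. If the task is insensitive to a filler symbol, even these give no gain. The equivalence of leftmost, average, and soft attention thus survives arbitrary encodings on both classes of languages, and so does their separation from rightmost attention.

## 4 Linear Temporal Logic

Formulas are Boolean combinations of the following, evaluated at a position $t$:

- $\pi_a$: the symbol at $t$ is $a$;
- $\mathrm{MOD}_{m,r}$: $t\equiv r\pmod m$;
- $\mathbf Y\psi$: $t>1$ and $\psi$ holds at $t-1$;
- $\mathbf P\psi$: $\psi$ holds at some $t'<t$;
- $\psi_1\mathbin{\mathbf S}\psi_2$: $\psi_2$ holds at some $t'<t$, and $\psi_1$ holds strictly between $t'$ and $t$.

A string is evaluated at position $T+1$. Brackets after **LTL** list the permitted operators and predicates. Both $\mathbf P$ and $\mathbf Y$ are expressible with $\mathbf S$.

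A letter $c$ is **neutral** for a language $\mathbb L$ if $ucv\in\mathbb L\iff uv\in\mathbb L$ for all $u,v$. A **padding** of a string is obtained by inserting any number of $c$'s.

A **latch** in a DFA consists of states $p\ne q$ and strings $u,v,e$ of the same positive length such that

$$p\cdot u=q,\qquad q\cdot v=p,\qquad p\cdot e=p,\qquad q\cdot e=q.$$

## 5 Transformers as Append-Only Machines

A **machine** has $C$ **registers** for each position and each layer $\ell\in\{1,\dots,L\}$. A register holds a string over $E$ with at most $K$ copies of each symbol, and it may start nonempty. A register $\rho$ at position $i$ has a map $\sigma_{\rho,j}\colon\Gamma\to E\cup\{\varepsilon\}$ for each $j<i$. The machine reads position $j$ in two phases.

1. It computes $x_j^{(0)}=\mathrm{emb}_j(w_j)$. It then computes each $x_j^{(\ell)}$ by applying $f_j^\ell$ to $x_j^{(\ell-1)}$ and the layer-$\ell$ registers at $j$.
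2. It offers $\sigma_{\rho,j}(x_j^{(\ell-1)})$ to each layer-$\ell$ register $\rho$ at a later position. The register appends an offered symbol unless it already holds $K$ copies.

Acceptance is as before. The **format** is $(L,\Gamma,\Gamma_{\rm acc},E,K,C)$, and the **wiring** is the collection of all the maps. In any run, the registers of one position and one layer change at most $B=CK|E|$ times in total.

**Lemma 1.** *Every saturating transformer is equivalent to a machine with the same depth and $C=H|\Gamma|$.*

*Proof.* Keep one register for each head $h$ and each possible query representation $x\in\Gamma$, and offer it $\sigma_{ij}^{\ell,h}(x,x_j^{(\ell-1)})$. When $i$ is reached, the register for $x=x_i^{(\ell-1)}$ holds $\omega_K(s_i^{\ell,h})$, which determines the head's output. ∎

## 6 What Positional Encodings Add

**Theorem 3.** *For a regular language $\mathbb L$, the following are equivalent:*

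1. *Some saturating transformer recognizes $\mathbb L$.*
2. *The minimal DFA of $\mathbb L$ has no latch.*
3. *$\mathbb L$ is definable in $\mathbf{LTL}[\mathbf P,\mathbf Y,\mathrm{MOD}]$.*

*In (1), one may prescribe leftmost, average, or soft attention. The conditions are decidable in polynomial time from a DFA.*

The next theorem does not assume regularity.

**Theorem 4.** *A language with a neutral letter is recognized by a saturating transformer if and only if it is definable in $\mathbf{LTL}[\mathbf P]$.*

Theorem 4 rests on the fact that a machine cannot notice every deletion from a long string. Fix a letter $c$, and let $y$ be a string without $c$. A machine **isolates** $y$ if it accepts every padding of $y$ and rejects every padding of every string obtained from $y$ by deleting one symbol.

**Proposition 1.** *For each alphabet and format, there is a bound on the length of the strings isolated by machines of that format.*

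Theorem 3 is proved in Appendix C. Proposition 1 and Theorem 4 are proved in Appendix D.

## 7 The Depth of Every Regular Language

Let $F_0(t)=t+1$ and $F_{k+1}(t)=F_k^{(t)}(t)$, where the superscript denotes iteration. Put $\alpha(n)=\min\{k: F_k(k)\ge n\}$. We now fix the width and allow a separate transformer for each context bound $n$. It must be correct on all strings of length at most $n$.

**Theorem 5.** *With leftmost, average, or soft attention, the optimal depth of a regular language $\mathbb L$ is*

1. *$O(1)$ if $\mathbb L$ is definable in $\mathbf{LTL}[\mathbf P,\mathbf Y,\mathrm{MOD}]$;*
2. *$\Theta(\alpha(n))$ if it is not, but is definable in $\mathbf{LTL}[\mathbf S,\mathrm{MOD}]$;*
3. *$\Theta(\log n/\log\log n)$ otherwise.*

*The upper bounds hold at some width depending on $\mathbb L$, and the lower bounds hold at every fixed width. With rightmost attention, case (2) becomes $O(1)$ and the other cases are unchanged.*

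The proof is in Appendix E. The lower bounds hold even if the transformer and its encodings depend on the exact input length, as the encoding $i/T$ does.

## 8 Discussion and Conclusion

The gap found by Jerad et al. (2025) persists under every positional encoding. On regular languages, closing it at constant width costs $\Theta(\alpha(n))$ layers.

**Abilities and limitations.** Theorem 3 gives a test that is easy to apply. The flip-flop language has a latch. So does the Dyck language of nesting depth at most 3: take the states of depth 0 and 2, with $u$ two opening brackets, $v$ two closing brackets, and $e$ a matched pair.

**Design of attention patterns.** The upper bound in case (2) repeats one layer with fixed multiscale masks. A single looped layer therefore recognizes any given star-free language after $O(\alpha(n))$ iterations.

## Limitations

The results are asymptotic. Since $\alpha$ grows extremely slowly, they do not predict the length at which a trained model fails. They assume future masking, fixed precision, and no chain of thought. Some restriction on arithmetic is necessary, because a capped accumulator that mixes signs can itself act as a flip-flop. Theorem 4 uses the independence of the encodings from $T$. We do not characterize the non-regular languages that lack a neutral letter.

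## A Related Work

**Positional encodings at finite precision.** Yang et al. (2024) identify finite-valued absolute encodings with monadic predicates. Li and Cotterell (2026) characterize local and hybrid attention by fragments involving $\mathbf Y$. Jerad et al. (2026) analyze rotary encodings through $\mathbf{LTL}[\mathbf P,\mathrm{MOD}]$ and $\mathbf{LTL}[\mathbf P,\mathbf Y]$. These are the closest results to ours. Theorem 3 shows that, on regular languages, no encoding goes beyond the combination of these fragments.

**Arbitrary numerical predicates.** Theorem 3 is a collapse of the kind conjectured by Straubing (1994), and Theorem 4 is a Crane Beach property. The latter fails for first-order logic with arbitrary predicates (Barrington et al., 2005). Positive results are known for monadic predicates (Fijalkow and Paperman, 2017) and finite-degree predicates (Paperman, 2015; Cadilhac and Paperman, 2017). We allow all binary relations on positions but only backward attention, and we make no claim about two-way logics.

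**Depth.** Liu et al. (2023a) simulate automata in logarithmic depth. Chen et al. (2024) exploit future masking to prove lower bounds for function composition. Inverse-Ackermann constructions for semigroup products go back to Chandra et al. (1985) and Alon and Schieber (1987). Our upper bound adapts their recursive blocking to future masking and constant width. Related circuit lower bounds count wires (Koucký et al., 2005), so they do not apply to attention, which has quadratically many. The $\log n/\log\log n$ construction adapts the table-lookup method of Chandra et al. (1984).

## B Background

### B.1 Cited Results

**Fact 1** (Brzozowski and Fich, 1980; Li and Cotterell, 2025). A language is definable in $\mathbf{LTL}[\mathbf P]$ if and only if it is regular and its minimal DFA has no cycles other than self-loops.

**Fact 2** (Barrington et al., 1992, with Kamp, 1968). Let $\mu$ be the syntactic morphism of a regular language. The language is definable in $\mathbf{LTL}[\mathbf S,\mathrm{MOD}]$ if and only if no set $\mu(\Sigma^t)$, $t\ge1$, contains a nontrivial group.

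**Fact 3** (Håstad, 1986; Smolensky, 1987). Fix a prime $p$. Polynomial-size unbounded fan-in AND/OR/NOT circuits that decide whether the sum of $n$ bits is divisible by $p$ have depth $\Omega(\log n/\log\log n)$.

We also use that $F_2(t)=2^tt$, and that $F_k(t)$ is strictly increasing in both arguments for $t\ge2$.

### B.2 Soft and Average Attention

Let $\mathbb F$ be a fixed-point or floating-point format. In each coordinate, a soft head computes $(S_+-S_-)/S_0$, or $0$ if $S_0=0$. Here $S_0$ sums the rounded exponentials of the scores, and $S_+$ and $S_-$ sum the positive and negative parts of the rounded weighted values. Average hard attention instead gives weight 1 to symbols of maximal score and weight 0 to the others.

Sums are capped at $\max\mathbb F$. They are either rounded once, or accumulated from left to right with rounding toward zero or to nearest with ties away from zero.

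**Lemma 2.** *These heads are saturating.*

*Proof.* The map $\omega_K$ preserves the maximal score, so it suffices to treat a sum of nonnegative terms, each determined by its symbol. If the sum is rounded once, enough copies of any positive term reach the cap.

Otherwise, the running sum never decreases and changes fewer than $|\mathbb F|$ times. So one of the first $|\mathbb F|$ occurrences of a symbol leaves it unchanged. Gaps between consecutive nonnegative numbers in $\mathbb F$ are nondecreasing. All later occurrences therefore leave the sum unchanged too, and can be deleted. ∎

Hard heads also return $0$ when every position is masked. Giving unmasked positions score 0 and value 1 therefore lets each of our four rules test whether *some* position is unmasked. We call this a **presence test**.

## C Proofs for Regular Languages

### C.1 Latches Require Depth

**Proposition 2.** *Suppose the minimal DFA of $\mathbb L$ has a latch, and fix a width with saturating attention. There is a constant $\gamma$ with the following property. If, for each $T\le n$, some transformer of that width and depth $L$ is correct on $\Sigma^T$, then $\alpha(n)\le2L+\gamma$.*

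*Proof.* Let $x$ lead from the initial state to $p$, and let $z$ distinguish $p$ from $q$. By appending the same power of $e$ to $u,v,e$, we may assume that their common length $N$ exceeds $|z|$. Set

$$m_0=\max(2,NB),\qquad M=F_{2L+2}(m_0),\qquad T=|x|+(M-1)N+|z|.$$

We show that every machine given by Lemma 1 errs on $\Sigma^T$.

Divide the positions after $x$ into $M$ blocks. All have length $N$ except the last, which holds $z\,\mathrm{EOS}$. A bit string encodes an input prefix: write $x$, then write $e$ for each 0 and alternately $u,v,u,\dots$ for the 1s. The DFA ends in $p$ or $q$ according to the parity of the number of 1s.

**Claim.** *Let $0\le k\le L$ and $m\ge m_0$. Suppose a bit string leaves at least $F_{2k+2}(m)$ blocks unread. Then it has two extensions of different parity, each leaving exactly $m$ blocks unread, after which the registers of layers $1,\dots,k$ at unread positions have the same contents.*

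For $k=0$, one free bit suffices. Assume the claim for $k<L$, and put $s=2k+2$. Define $n_0=m$ and $n_{a+1}=F_s(n_a)$. Since $m^2+1\le F_2(m)$,

$$n_{m^2+1}\le F_{s+1}(F_2(m))\le F_{s+1}(F_{s+1}(m))\le F_{s+2}(m).$$

Start from a string that leaves at least $F_{s+2}(m)$ blocks. Call the layer-$(k+1)$ registers of the last $m$ blocks *watched*. We run rounds $a=m^2,\dots,0$. In round $a$, the current string leaves at least $n_{a+1}$ blocks, so the induction hypothesis gives two extensions leaving $n_a$ blocks. If reading one of them changes a watched register, make it the current string and continue.

Watched registers change at most $mNB\le m^2$ times in a run. Hence, in one of the $m^2+1$ rounds, neither extension changes them. Extend both by zeros until $m$ blocks remain. The two runs now read the same symbols, starting from equal registers in layers $1,\dots,k$. They compute equal representations in layers $0,\dots,k$ and make equal offers to the watched registers. This proves the claim for $k+1$.

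Apply the claim to the empty bit string with $k=L$ and $m=m_0$. Complete both inputs with $e^{m_0-1}z$. The machine gives the same answer on both, but exactly one is in $\mathbb L$.

Thus $n<|x|+NF_{2L+2}(m_0)$. With $\gamma=\max(4,m_0,|x|+N)$, we obtain
$$n\le\gamma F_{2L+2}(\gamma)\le F_{2L+3}(\gamma)\le F_{2L+\gamma}(2L+\gamma).\qquad∎$$

### C.2 Proof of Theorem 3

**(1) implies (2)** by Proposition 2, since $\alpha$ is unbounded.

**(3) implies (1).** Evaluate the subformulas in order. The operator $\mathbf P$ is a presence test over $j<i$, and $\mathbf Y$ is a presence test over $j=i-1$. The maps $\mathrm{emb}_i$ supply the modular predicates.

**(2) implies (3).** Let $Q$ be the state set and $S$ a strongly connected component. Let $g$ be the greatest common divisor of its cycle lengths, or $1$ if it has no cycles. The states of $S$ have **phases** in $\mathbb Z/g\mathbb Z$ that increase by one along each transition within $S$. If $S$ has a cycle, then any two states of equal phase are joined by paths of every sufficiently large length divisible by $g$.

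Consequently, a latch exists if and only if some nonempty string fixes two distinct states of the same component and phase. Indeed, a large power of such a string serves as $e$. Conversely, in a latch, $g$ divides $|e|=|u|$. This condition is a cycle search in the product automaton, which gives the polynomial-time test.

Suppose there is no latch, and let $k=|Q|^2$. We have the following synchronization property:

> If $p,q\in S$ have equal phase, $|z|=k$, and $p\cdot z,\ q\cdot z\in S$, then $p\cdot z=q\cdot z$.

Otherwise, the two runs would repeat a pair of distinct states of equal phase, giving a latch.

We construct formulas $\theta_q$ that hold at $t$ exactly when the DFA is in state $q$ after $w_1\cdots w_{t-1}$. We treat the components in topological order. Using $\mathbf Y$ and the formulas for earlier components, we can express "the run enters $S$ now, in state $p$". For the initial state this is $\neg\mathbf P\top$.

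Let $t_0$ be the entry time and $p$ the entry state. Define a *guess* at each time $t\ge t_0$ as follows.

- If $t-t_0\le k$, run the DFA from $p$ on the symbols read since $t_0$.
- Otherwise, consider the states of $S$ with phase $\mathrm{phase}(p)+t-k-t_0$. Take the first, in a fixed order, from which $w_{t-k}\cdots w_{t-1}$ leads to a state of $S$, and guess the resulting state. If there is none, make no guess.

The first case needs only bounded look-back. The second also needs $p$ and the residues of $t_0$ and $t$ modulo $g$, which $\mathbf P$ and $\mathrm{MOD}$ provide. So "the guess is $q$" is expressed by a formula $\chi_q$, which is false before entry.

By synchronization, the guess is correct as long as the run is in $S$. Hence the formula
$$\xi=\bigvee_{q\in S,\ q\cdot a\notin S}(\chi_q\wedge\pi_a)$$
first holds at the position whose symbol makes the run leave $S$, and never holds if there is no such position. We can take $\theta_q=\chi_q\wedge\neg\mathbf P\xi$. The disjunction of $\theta_q$ over accepting states defines $\mathbb L$. ∎

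## D Proofs for Neutral-Letter Languages

### D.1 Theorem 4 from Proposition 1

Let a machine recognize $\mathbb L$, and let $c$ be neutral. Reading $u$ and renumbering the remaining positions gives a machine of the same format for the quotient $u^{-1}\mathbb L$. Two such machines can run side by side, using $\Gamma\times\Gamma$ and $2C$ registers. Hence the symmetric differences of all pairs of quotients are recognized in a single format.

The letter $c$ is neutral for each such difference. If the difference is nonempty, a shortest string in it contains no $c$ and is isolated by the machine. By Proposition 1, distinct quotients therefore differ on a string of bounded length. There are thus finitely many quotients, and $\mathbb L$ is regular.

In the minimal DFA, $c$ fixes every state. A cycle through distinct states would give a latch: pad its two parts to equal length, and let $e$ be a power of $c$. Theorem 3 and Fact 1 now place $\mathbb L$ in $\mathbf{LTL}[\mathbf P]$. The converse follows from Theorem 3. ∎

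The rest of this appendix proves Proposition 1. We combine two standard ideas from ergodic combinatorics: averaging over shifts to obtain a stationary limit, and a density increment.

### D.2 A Stationary Limit

Suppose that machines of one format isolate arbitrarily long strings. If a machine isolates $ay$, then the machine left after reading $a$ isolates $y$. By Kőnig's lemma, there are symbols $y_1,y_2,\dots$ such that every $Y_r=y_r\cdots y_1$ is isolated in this format.

From now on, wirings have positions in $\mathbb Z$. A **snapshot** $(t,r,\kappa)$ consists of a time $t$, a **count** $r\ge0$, and contents $\kappa$ for the registers at positions after $t$. Given a wiring, it is **valid** if the machine that starts at position $t+1$ with contents $\kappa$ isolates $Y_r$.

A **step** advances time by one. It either reads $c$ and keeps the count, or, if $r\ge1$, reads $y_r$ and lowers the count by one. Steps preserve validity. From time and count $(t,r)$, one can reach $(t',r')$ exactly when

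$$r'\le r\quad\text{and}\quad t+r\le t'+r'.\tag{1}$$

The **weight** of register contents on a set of positions is their total length there. Let $W(r,n)$ be the largest weight on $[1,n]$ of a valid snapshot $(0,r,\kappa)$, over all wirings. Define
$$\lambda=\inf_{r,n\ge1}W(r,n)/n.$$

A **configuration** consists of a wiring, contents $\beta_0$ for all registers, and snapshots $S_r(i)$ for $r\ge1$ and $i\in\mathbb Z$. We require that $S_r(i)$ has count $r$ and that its time $t$ satisfies
$$2^r\le i-t-r<2^{r+1}.$$
Configurations are described by countably many finite-valued coordinates. They form a compact metrizable space on which $\mathbb Z$ acts by shifting positions.

**Lemma 3.** *There is a shift-invariant random configuration such that:*

- *(a) almost surely, every $S_r(i)$ is valid, is reachable by steps from $S_{r+1}(i)$, and has contents extending $\beta_0$;*
- *(b) almost surely, for every $i$, we have $S_r(i)=S_r(i+1)$ for all large $r$;*
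- *(c) the expected weight of $\beta_0$ at position $0$ is at least $\lambda$.*

*Proof.* Fix $R$ and put $n=4^R$. Take a wiring and a valid snapshot $(0,R,\kappa)$ of weight at least $\lambda n$ on $[1,n]$. Let $\beta_0=\kappa$, with empty registers at nonpositive positions. Set
$$t_r(i)=2^r\big(\lfloor i/2^r\rfloor-1\big)-r.$$

Let $i\ge2^{R+1}$. Obtain $S_R(i)$ from $(0,R,\kappa)$ by reading $c$'s until time $t_R(i)$. For $r<R$, obtain $S_r(i)$ from $S_{r+1}(i)$ by reading $y_{r+1}$ and then $c$'s until time $t_r(i)$. This is possible because $t_r(i)>t_{r+1}(i)$. The snapshot $S_r(i)$ depends only on $\lfloor i/2^r\rfloor$. Fill in all remaining snapshots arbitrarily.

Move the origin to a uniformly random position in $[1,n]$. By compactness, the resulting laws have a weak limit along a subsequence $R\to\infty$. It is shift-invariant, since a unit shift changes the $R$th law by at most $1/n$ in total variation.

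Fix $r$ and $i$. The conditions in (a) are closed, because the answer on each input, and each register's content after finitely many steps, depend on finitely many coordinates. They hold with probability tending to 1, so they hold almost surely in the limit. The condition $S_r(i)=S_r(i+1)$ is also closed, and has limiting probability at least $1-2^{-r}$. The Borel–Cantelli lemma gives (b). Weight at position 0 is continuous, which gives (c). ∎

Fix this random configuration. A **history** is a left-infinite sequence of snapshots, joined by steps, that contains $S_r(0)$ for all large $r$. A snapshot is **admissible** if it occurs in a history, or equivalently if it is reachable from some $S_r(0)$. By (b), these notions do not depend on the choice of origin. We record three consequences.

- Admissible snapshots are valid. There are countably many, so the events below are measurable.
- Going backward along a history, $r\to\infty$ and $t+r\to-\infty$. By (1), every time and count is attained by some admissible snapshot.
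- The content of a register $\rho$ in $S_r(0)$ can only shorten as $r$ grows. It therefore stabilizes at a string $\beta(\rho)$ that extends $\beta_0(\rho)$. In every admissible snapshot before $\rho$'s position, $\rho$ holds an extension of $\beta(\rho)$.

### D.3 The Distant Past Cannot Write

For a register $\rho$ at position $i$, let $D(\rho)$ be the least $D\ge1$ such that $\rho$ holds exactly $\beta(\rho)$ in every admissible snapshot with
$$r\ge D\quad\text{and}\quad t+r\le i-D.$$
Put $D(\rho)=\infty$ if there is no such $D$.

**Lemma 4.** *Almost surely, $D(\rho)$ is finite for every register $\rho$.*

*Proof.* Otherwise, let $\ell$ be the lowest layer in which $D(\rho)=\infty$ occurs with positive probability. By shift invariance, position 0 has such a layer-$\ell$ register with some probability $p>0$. Almost surely, $D$ is finite throughout the lower layers. Fix such a configuration.

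**Claim.** *Given a history through time $i$ and a layer $k<\ell$, there is an $s<i$ such that all histories with the same counts on $[s,i]$ compute the same $x_i^{(k)}$.*

The counts at times $i-1$ and $i$ determine the symbol at $i$, which settles $k=0$. For $k>0$, go back along the history to a time $s_0$ at which the inequalities defining $D(\rho)$ hold for all layer-$k$ registers $\rho$ at $i$. In every history with the same count at $s_0$, each of these registers holds $\beta(\rho)$ at that time. Then $x_i^{(k)}$ is determined by $x_j^{(k-1)}$ for $s_0<j\le i$. Applying the induction hypothesis to these finitely many representations proves the claim.

Now fix $r,n\ge1$. We build a history ending at time 0 with count $r$ that lengthens *every* layer-$\ell$ register in $[1,n]$ with $D=\infty$. We prescribe its counts backward in time, handling one such register $\rho$ after another.

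Suppose the counts are prescribed on $[t_0,0]$, with count $r_0$ at $t_0$. Initially $(t_0,r_0)=(0,r)$. Since $D(\rho)=\infty$, some history ends at a time and count $(t',r')$ with
$$r'\ge r_0,\qquad t'+r'\le t_0+r_0,$$
and with $\rho$ longer than $\beta(\rho)$. Let $i\le t'$ be the time at which $\rho$ first grows in that history. The symbol offered at time $i$ has fewer than $K$ copies in $\beta(\rho)$.

By the claim, the counts of that history on some finite interval $[s,t']$ force this offer. Prescribe these counts, and join $(t',r')$ to $(t_0,r_0)$ using (1). In any history with the prescribed counts, $\rho$ either is already longer than $\beta(\rho)$ when the offer arrives, or accepts it.

After treating all these registers, take a history that attains the earliest prescribed time and count, and continue it as prescribed. It ends in a valid snapshot $(0,r,\kappa)$. The weight of $\kappa$ on $[1,n]$ exceeds that of $\beta_0$ by at least the number of registers treated. Taking expectations gives
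$$W(r,n)\ge(\lambda+p)n.$$
Since $r$ and $n$ were arbitrary, this contradicts the definition of $\lambda$. ∎

Lemma 4 excludes writes over distances that exceed the count. The next lemma removes this dependence on the count, at the price of a sparse set of exceptions.

**Lemma 5.** *For every $\eta>0$, there are a constant $\Delta$ and a random set $Z\subseteq\mathbb Z$, determined by the configuration, with $\Pr[i\in Z]\le\eta$ for all $i$ and the following property. Suppose that, in some history, reading position $j$ leaves a count of at least $\Delta$ and changes a register at a position $i\ge j+\Delta$. Then $i\in Z$ or $j\in Z$.*

*Proof.* By Lemma 4, choose $D$ such that, with probability at least $1-\eta/2$, all registers at position 0 have $D(\rho)\le D$.

For a position $j$ and a tuple $\mathbf x\in\Gamma^{L+1}$, consider the histories that compute the representations $\mathbf x$ at $j$. Let $r(j,\mathbf x)$ be the least count $r\ge D$ that any of them has at time $j$, or 0 if there is none. This is a finite random variable, and there are finitely many tuples. Choose $D'$ with
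$$\Pr\big[\max_{\mathbf x}r(0,\mathbf x)>D'\big]\le\eta/2.$$
Let $Z$ consist of the positions that violate either bound, and put $\Delta=D+D'$.

Suppose a register $\rho$ changes as in the statement, with $i,j\notin Z$. The offered symbol has fewer than $K$ copies in the current content of $\rho$, hence also in $\beta(\rho)$. Since $j\notin Z$, another history makes the same offer at time $j$ with a count $r\in[D,D']$. In that history too, $\rho$ is longer than $\beta(\rho)$ after time $j$. But $r\ge D$ and $j+r\le i-D$, which contradicts $D(\rho)\le D$. ∎

### D.4 Proof of Proposition 1

Set $d_0=0$. For $\ell=1,\dots,L$, write $d=d_{\ell-1}$ and choose $\eta_\ell>0$ with
$$6B(d+1)2^{d+1}\eta_\ell<1/L.$$
Let $\Delta_\ell$ and $Z_\ell$ be given by Lemma 5, and set $d_\ell=d+\Delta_\ell$. Fix $n>d_L$.

Start from the first admissible snapshot, in a fixed enumeration, with time 0 and count $3n$. Independently of the configuration, choose $b\in\{0,1\}^{2n}$ and $j\in[1,n]$ uniformly. The bits specify steps: a 0 reads $c$, and a 1 reads the next symbol of $Y_{3n}$. The count stays at least $n$ throughout. For $a\in\{0,1\}$, put
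$$b^a=b_1\cdots b_{j-1}\,a\,0\cdots0.$$

Fix $\ell$, and again write $d=d_{\ell-1}$. Let $A_\ell(b,j)$ be the event that a layer-$\ell$ register at a position in $Z_\ell\cap[1,5n]$ changes while positions $j,\dots,j+d$ are read. These registers change at most $B\,|Z_\ell\cap[1,5n]|$ times, and each change counts for at most $d+1$ values of $j$. Hence
$$\Pr[A_\ell(b,j)]\le5B(d+1)\eta_\ell.$$
The event does not depend on bits after position $j+d$. Each of the patterns $00^d$ and $10^d$ occurs at $j$ with probability $2^{-d-1}$, so
$$\Pr[A_\ell(b^0,j)]+\Pr[A_\ell(b^1,j)]\le2^{d+1}\cdot5B(d+1)\eta_\ell.$$
Moreover, $Z_\ell$ meets $[j,j+d]$ with probability at most $(d+1)\eta_\ell$.

Summed over $\ell$, these probabilities total less than 1. Fix an outcome that avoids all these events. By Lemma 5, both runs $b^0$ and $b^1$ then satisfy, for every $\ell$:

> (∗) No layer-$\ell$ register at a position in $(j+d_\ell,5n]$ changes while positions $j,\dots,j+d_{\ell-1}$ are read.

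Stop both runs at time $j+d_L$. Give both the same continuation: the symbols of $Y_{3n}$ not yet read in run $b^1$, followed by EOS. The inputs end by position $5n$ and differ only at $j$. One is a padding of $Y_{3n}$. The other is a padding of $Y_{3n}$ with one symbol deleted.

We show by induction that their layer-$\ell$ representations agree outside $[j,j+d_\ell]$. This is clear for $\ell=0$ and for positions before $j$. Consider an input position after $j+d_\ell$. Its layer-$\ell$ registers agree before time $j$. They are unchanged during $[j,j+d_{\ell-1}]$ by (∗), and they receive equal offers afterward by the induction hypothesis. Its layer-$(\ell-1)$ representations also agree, and hence so do its layer-$\ell$ representations.

The two inputs therefore receive the same answer. This contradicts the validity of the starting snapshot. ∎

## E Proof of the Depth Trichotomy

Case (1) follows from Theorem 3, and the lower bound in case (2) is Proposition 2. A rightmost head evaluates $\psi_1\mathbin{\mathbf S}\psi_2$ by reading $\psi_2$ at the last earlier position that satisfies $\psi_2\vee\neg\psi_1$ (Yang et al., 2024). This gives constant depth for rightmost attention in cases (1) and (2). Three bounds remain.

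### E.1 The Upper Bound in Case (2)

A **causal circuit** is an unbounded fan-in AND/OR/NOT circuit whose inputs and gates are assigned positions, with no wire leading to an earlier position. Its **load** is the largest number of gates at one position.

A transformer simulates a causal circuit of bounded load and depth $d$ with constant width and $d$ layers. Each position stores its inputs and gate values, and every layer re-evaluates every gate. Wires from earlier positions need one presence test per gate: for a true input if the gate is an OR, and for a false input otherwise.

Consider inputs over $\{0,1,c\}$, with $c$ at all nonpositive positions. Let $\mathrm{last}(I)$ be the last symbol other than $c$ in the interval $I$, or $c$ if there is none. A circuit has **reach** $n$ if it outputs $\mathrm{last}((s_i,i])$ at each position $i$, for some input-independent $s_i\le i-n$.

**Lemma 6.** *From a causal circuit of reach $n$, load at most $m$, and depth $d$, one obtains a causal circuit of load $O(1)$ and depth $d+O(1)$ that outputs at each $i$ the value $\mathrm{last}((s,t])$, for input-independent $s\le i-nm$ and $t\in[i-3m,i]$. The constants are absolute.*

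*Proof.* Let block $k$ be $((k-1)m,km]$. The $r$th position of block $k+1$ tests whether the $r$th symbol of block $k$ is 0, respectively 1, and is followed only by $c$'s within block $k$. ORs at the end of block $k+1$ then give $\mathrm{last}$ of block $k$.

Run the given circuit on these block values. Spread the gates of its position $k$ over block $k+2$, one per position, in topological order. Every position of block $k+3$ copies the output for $k$, so that $t=km$. The first three blocks output $c$. ∎

**Lemma 7.** *There is a constant $a$ such that, for all $k\ge0$ and $t\ge3$, some causal circuit has reach $F_k(t)$, load at most $at$, and depth $O(k+1)$.*

*Proof.* For $k=0$, inspect the last $t+1$ symbols directly with $O(t)$ gates.

For the inductive step, let $t_q=F_k^{(q)}(3)$. Repeated doubling gives reach $3at_0=9a$ with load and depth $O(\log a)$. For each $q<2t$, in parallel, apply Lemma 6 to the circuit for $(k,t_q)$ with $m=at_q$. The resulting interval ends at or after $i-3at_q$. Its left endpoint is at most
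$$i-at_qt_{q+1}\le i-3at_{q+1}.$$

List the doubling output first, followed by the outputs for $q=0,\dots,2t-1$. Each initial segment of this list covers an interval ending at $i$. So the first value other than $c$, or $c$ if there is none, is $\mathrm{last}$ of the union. It can be selected with $O(t)$ gates in constant depth.

The reach is at least $t_{2t}\ge F_k^{(t)}(t)=F_{k+1}(t)$, and the depth has grown by a constant. The load is $O(t+\log a)$ with an absolute constant, which is at most $at$ when $a$ is large enough. ∎

Take $t=3$ and $k=\alpha(n)+1$. Writing $\alpha=\alpha(n)$, the reach is at least $F_\alpha(F_\alpha(3))\ge F_\alpha(\alpha)\ge n$.

To evaluate $\psi_1\mathbin{\mathbf S}\psi_2$, label a position 1 if $\psi_2$ holds, 0 if neither formula holds, and $c$ otherwise. The formula holds at $i$ exactly when $\mathrm{last}([1,i-1])=1$. Composing these circuits along a fixed formula gives constant load and depth $O(\alpha(n))$.

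### E.2 The Upper Bound in Case (3)

Let $M$ be the syntactic monoid, with $|M|\ge2$. Map each symbol to its element of $M$, and map EOS and nonpositive positions to the identity. Define
$$m_0=|M|^6,\qquad b_q=\Big\lfloor\tfrac13\log_{|M|}m_q\Big\rfloor,\qquad m_{q+1}=b_qm_q,\qquad \tau_q(i)=m_q\big(\lfloor i/m_q\rfloor-2\big).$$
After stage $q$, we maintain two invariants:

1. For every positive multiple $t$ of $m_q$, position $t+m_q$ stores the product over the block $(t-m_q,t]$.
2. Every position $i$ stores the product over $(\tau_q(i),i]$.

Stage 0 needs only bounded look-back.

For stage $q+1$, consider at most $3b_q$ consecutive blocks ending at a positive multiple $t$ of $m_q$. Their products are stored at positions up to $t+m_q$ and form one of at most $|M|^{3b_q}\le m_q$ tuples. Assign each tuple its own position in $(t+m_q,t+2m_q]$, which tests for it with one AND. Any position at or after $t+2m_q$ then obtains the total product with $|M|$ ORs.

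We use this operation at most twice for each $t$. One use forms the product of a block of length $m_{q+1}$, which restores invariant 1. The other forms the product over $(\tau_{q+1}(i),\tau_q(i)]$. This interval has at most $3b_q$ blocks and depends only on $t=\tau_q(i)$. Multiplying by the value stored at $i$ restores invariant 2.

Each stage takes constantly many layers and overwrites the previous one, so the width is constant. Once $m_q>n$, invariant 2 decides membership. Since $b_q\ge2$, we have $m_q\ge2^{\sqrt{\log n}}$ after $O(\sqrt{\log n})$ stages. From then on, $b_q=\Omega(\sqrt{\log n})$. The number of stages is therefore $O(\log n/\log\log n)$.

### E.3 The Lower Bound in Case (3)

By Fact 2, there are strings $u,e$ of equal length such that $\mu(u)$ generates a group of prime order $p$ with identity $\mu(e)$. Encode 1 by $u$ and 0 by $e$. The image of a nonempty encoded bit string determines its sum modulo $p$. Distinct elements of the syntactic monoid are separated by fixed contexts. So divisibility by $p$ of a sum of $\Omega(n)$ bits is a fixed Boolean combination of constantly many membership tests on strings of length at most $n$.

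At fixed width, one transformer layer has circuits of constant depth and polynomial size. For saturating attention, take an OR over the boundedly many positions and symbols retained by $\omega_K$, and verify each choice with an AND. For rightmost attention, do the same with the selected position.

A transformer of depth $L\le\log n$ thus yields polynomial-size circuits of depth $O(L+1)$ for divisibility by $p$. Fact 3 gives $L=\Omega(\log n/\log\log n)$. This completes the proof of Theorem 5. ∎
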